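# Max-Policy Iteration, Without Shortcuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Max*-policy iteration computes least solutions of the equations arising in numerical program analysis, and Monniaux and Seidl propose its trace as a witness of optimality. We ask how short the iteration, and hence this witness, can become when improvements may be chosen freely.

We construct bounded affine systems with $2k+1$ unknowns on which *every* improvement rule passes through *all* $2^k$ ways of resolving $k$ binary maxima. For arbitrary bounded affine rational systems, we characterize the length of the shortest run, up to a factor linear in the size of the system. It is the least number of segments of a polygonal path that reaches the least solution through strict pre-solutions. Such paths are themselves witnesses. They yield runs of length $8^q$ times a polynomial, where $q$ counts the minima of two non-constant arguments, while our example needs more than $2^q$ steps.

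An exponential lower bound for all rules also holds for octagon analysis with three program variables. Finally, contrary to a theorem of Monniaux and Seidl, *max*-policy iteration combined with value iteration may miss the least integer octagon invariant and may fail to terminate over the rationals.

**Keywords:** policy iteration · lower bounds · certificates · octagons

## 1 Introduction

Numerical invariants of a program, such as bounds on its variables, can be described by a system of monotonic equations. Joins in the control flow contribute maxima ($\vee$), and guards contribute minima ($\wedge$). *Max*-policy iteration [10, 12] finds least solutions of such systems without widening. A *policy* selects one argument of each maximum. The algorithm solves the simplified system, switches the policy where another argument has become larger, and repeats.

Monniaux and Seidl [17] revisit the solving of the simplified systems. They replace linear programming with value iteration (**Max+Val**) or *min*-policy iteration (**Max+Min**). They also turn the sequence of encountered policies into a *witness* that the result is the least solution.

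Both the running time and the size of this witness grow with the number of encountered policies. For that number, they have only the trivial bound that no policy occurs twice. Their evidence against much shorter witnesses is a $\mathsf P$-completeness result. It shows that an $\mathsf{NC}^1$ verifier needs more than the solution itself, unless $\mathsf{NC}^1=\mathsf P$, but it does not exclude short traces.

Exponential lower bounds for policy iteration are known from games and Markov decision processes [7, 8, 18]. Each defeats a particular rule for choosing improvements. They cannot defeat all rules, because in these models some sequence of linearly many improvements always reaches the optimum. For witnesses, the shortest sequence is what matters, since it may be selected in hindsight. One might therefore hope for a better rule, or at least for short traces. We show that for the equations of program analysis, neither exists in general.

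*Contributions.* Except in Section 6, we consider bounded affine systems over the rationals.

- We exhibit systems where, after an initial phase, exactly one improvement is available at each step, and the iteration visits all $2^k$ policies for $k$ binary maxima (Section 3). The bound is unconditional and applies to randomized and clairvoyant rules alike.
- We introduce *polygonal witnesses* and prove that, for every system, their minimal length determines the minimal number of improvements up to a linear factor (Section 4).
- We use this characterization to bound the minimal number of *max*-policy improvements in terms of the number of *minima*. The bound is optimal up to the base of the exponential and a polynomial factor (Section 5).
- We transfer the exponential lower bound to octagon analysis, and give counterexamples to the three claims of [17, Theorem 7] on that analysis (Section 6).

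## 2 Systems of numerical equations

We consider systems $\Sigma$ of equations
$$x=-\infty\vee\bigvee_{j\in J_x}e_{x,j}\qquad(x\in X).$$
The expressions $e_{x,j}$ are the *choices* of $x$. We write $n$ for the number of unknowns and $m$ for the total number of choices.

The system is *bounded affine* if each choice is the minimum of a rational constant and finitely many expressions $\sum_y a_y\cdot y+b$, with rational $b$ and rational $a_y>0$. An expression evaluates to $-\infty$ if one of its unknowns does. We write $e(\rho)$ for the value of $e$ under a valuation $\rho$. On $\mathbb R^X$, each choice is monotonic, continuous and concave.

A valuation is a *pre-solution* if each left-hand side is at most its right-hand side, and a *post-solution* if it is at least its right-hand side. By Tarski's theorem, pre-solutions lie below the greatest solution, and post-solutions lie above the least solution. We denote the least solution of $\Sigma$ by $\rho^*$. For valuations, $\sigma<\rho$ means strict inequality in *every* coordinate.

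A *policy* $\pi$ selects for each unknown either $-\infty$ or a choice. In the second case, the unknown is *active*. The policy is *total* if all unknowns are active. Keeping only the selected arguments gives the *max-iterate* $\Sigma^\pi$.

A *run* of length $T$ is a sequence $(\pi_0,\rho_0),\dots,(\pi_T,\rho_T)$ such that:

- $\pi_0$ selects $-\infty$ everywhere;
- $\rho_t$ is the greatest solution of $\Sigma^{\pi_t}$;
- $\pi_{t+1}\ne\pi_t$, and wherever they differ, $\pi_{t+1}$ selects a choice with $e_{x,\pi_{t+1}(x)}(\rho_t)>\rho_t(x)$.

The run is *complete* if $\rho_T$ solves $\Sigma$. Let $r(\Sigma)$ be the least length of a complete run. The algorithm of [17] switches all improvable unknowns to a best choice, so its traces are complete runs. We allow any non-empty set of improving switches.

In a run, $\rho_t$ is a pre-solution of $\Sigma^{\pi_{t+1}}$. Hence $\rho_t\le\rho_{t+1}$, with strict inequality at the switched unknowns. It follows that no policy repeats, that every run extends to a complete one, and that exactly the active unknowns have finite values. For bounded affine systems, complete runs end in $\rho^*$ [12]; this will also follow from Section 4.

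A total policy is *acyclic* if the unknowns can be ordered so that each selected choice mentions only earlier unknowns. We assume that an acyclic policy exists, so that $\rho^*$ is finite. This loses nothing. Repeatedly mark any unknown having a choice that mentions only marked unknowns. The unknowns left unmarked equal $-\infty$ in $\rho^*$ and in every run. They can be deleted, together with the choices mentioning them.

As a running example, let $N=2^k$ and $h_i=2^{k-i}$, and consider the following counting loop.

```
x = ?; assume(x <= 0);
while (*) {
  y = ?; assume(y <= 0);
  // one copy of the conditional for each h = N/2, N/4, ..., 1
  if (*) assume(x <= y+h);
  else { assume(x >= y+h); (x,y) = (y+h, x-h); }
  x = x+y+1; assume(x <= N);
}
```

In interval analysis, all lower bounds are $-\infty$, so every guard can be passed. Let $z$ be the upper bound of `x` at the loop head. Let $u_i,v_i$ be the upper bounds of `x`, `y` after the $i$th conditional. With the abbreviations $u_0=z$ and $v_0=0$, we obtain the system $\Sigma_k$:
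$$
\begin{aligned}
z&=-\infty\vee 0\vee\bigl(N\wedge(u_k+v_k+1)\bigr)\\
u_i&=-\infty\vee\bigl(u_{i-1}\wedge(v_{i-1}+h_i)\bigr)&&(i=1,\dots,k)\\
v_i&=-\infty\vee v_{i-1}\vee(u_{i-1}-h_i)&&(i=1,\dots,k)
\end{aligned}
$$
Formally, the choices of $u_i$ and $v_i$ are also capped by $N$. We omit these caps, since they have no effect when all unknowns are at most $N$.

Each level preserves the sum of the two bounds:
$$\bigl(u\wedge(v+h)\bigr)+\bigl(v\vee(u-h)\bigr)=u+v.\tag{1}$$
Thus $\Sigma_k$ amounts to $z=0\vee(N\wedge(z+1))$, and $\rho^*(z)=N$. Ascending value iteration needs about $N$ passes through the loop. We will see that policy iteration does no better.

## 3 A lower bound for all improvement rules

We identify a word $p\in\{0,1\}^k$ with a total policy for $\Sigma_k$. For $v_i$, it selects $v_{i-1}$ if $p_i=0$ and $u_{i-1}-h_i$ if $p_i=1$. For $z$, it selects the last choice, which we call the *loop choice*. For $k=2$, these policies behave as follows:

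| policy | greatest solution for $z$ | improvable unknowns |
|:-:|:-:|:-:|
| 00 | 2 | $v_2$ |
| 01 | 3 | $v_1$ |
| 11 | 4 | $v_2$ |
| 10 | 4 | none |

To explain the pattern, we assign to each word $w$ of length $i\le k$ an interval $I_w$ of length $2^{k-i}$. One of its end points, $a_w$, is its *origin*.

- The empty word receives $[0,N]$, with origin $0$.
- $I_{w0}$ is the half of $I_w$ containing $a_w$, again with origin $a_w$.
- $I_{w1}$ is the other half, and its origin is the other end point of $I_w$.

The words of length $k$ correspond bijectively to the intervals $[t,t+1]$ for integers $0\le t<N$.

**Lemma 1.** *Let $z\in[0,N]$, and compute all $u_i,v_i$ from $z$ using the choices of $p\in\{0,1\}^k$. Let $w=p_1\dots p_i$, and let $z_w$ be the point of $I_w$ nearest to $z$. Then*
$$u_i+v_i=z-\operatorname{dist}(z,I_w),\qquad u_i-v_i=|z_w-a_w|.$$

*Proof.* The case $i=0$ is clear. For the induction step, let $h=h_{i+1}$ and $d=u_i-v_i\in[0,2h]$, and write $s^+$ for $s\vee0$. We have $u_{i+1}=u_i-(d-h)^+$.

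- If $p_{i+1}=0$, then $v_{i+1}=v_i$. The sum drops by $(d-h)^+$, and the difference becomes $d\wedge h$.
- If $p_{i+1}=1$, then $v_{i+1}=v_i+d-h$. The sum drops by $(h-d)^+$, and the difference becomes $2h-(d\vee h)$.

Measure positions in $I_w$ by their distance from $a_w$. Then $z_w$ is at $d$. The two halves are $[0,h]$ and $[h,2h]$, with origins $0$ and $2h$. Their points nearest to $z$ are at $d\wedge h$ and $d\vee h$.

So for $w'=wp_{i+1}$, the new difference is $|z_{w'}-a_{w'}|$. The sum drops by $|z_w-z_{w'}|$, which equals $\operatorname{dist}(z,I_{w'})-\operatorname{dist}(z,I_w)$. ∎

By (1), the drop of the sum at level $i$ is exactly the amount by which the better choice of $v_i$ exceeds the selected one. Therefore
$$v_i\text{ is improvable}\iff\operatorname{dist}(z,I_{p_1\dots p_i})>\operatorname{dist}(z,I_{p_1\dots p_{i-1}}).\tag{2}$$

**Theorem 1.** *Every complete run for $\Sigma_k$ ends with all $2^k$ policies $p\in\{0,1\}^k$, in the left-to-right order of the intervals $I_p$. At each of them except the last, exactly one improving switch exists. In particular, $r(\Sigma_k)\ge2^k$.*

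*Proof.* While $z=-\infty$, also $u_k=-\infty$. So $z$ is first switched to the constant $0$. Since $\rho^*(z)=N$, it must later be switched to the loop choice.

Just before this happens, $z=0$ and $u_k+v_k+1>0$. Then all $u_i,v_i$ are finite, so the choices of the $v_i$ form a word $p$. Lemma 1 gives $\operatorname{dist}(0,I_p)<1$, that is, $I_p=[0,1]$. By (2), no $v_i$ is improvable. The next policy therefore is $p$.

Now assume that the run has reached a policy $p$ with $I_p=[t,t+1]$. Every solution of $\Sigma_k^p$ has $z\le N$. By Lemma 1, on $[0,N]$ this system reduces to
$$z=N\wedge\bigl(z+1-\operatorname{dist}(z,I_p)\bigr).\tag{3}$$
If $t+1=N$, the greatest solution has $z=N\in I_p$. By (2), nothing is improvable, and the run is complete.

Otherwise, the greatest solution has $z=t+2$. Let $p'$ be the word with $I_{p'}=[t+1,t+2]$, and let $w$ be the longest common prefix of $p$ and $p'$. Then $t+1$ is the midpoint of $I_w$.

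In both halves of $I_w$, this midpoint is the end opposite to the origin. After the position where they differ, both words therefore continue with $1$, if they continue at all. The midpoint then is the origin, so all remaining letters are $0$. Thus $p$ and $p'$ differ only at position $|w|+1$.

The distance from $z=t+2$ to $I_{p_1\dots p_i}$ is $0$ for $i\le|w|$ and $1$ for $i>|w|$. By (2), $v_{|w|+1}$ is the only improvable $v_i$. The $u_i$ have no other choice, and the constant $0$ does not improve $z$. So the next policy is $p'$. ∎

All these valuations are integral. The theorem thus also holds over $\mathbb Z$, where $\Sigma_k$ uses neither multiplication nor division. It applies to **Max+Val**, to **Max+Min**, and to any other exact method for the greatest solutions of the *max*-iterates.

The only expression of $\Sigma_k$ whose coefficients sum to more than $1$ is $u_k+v_k+1$. An arbitrarily small excess suffices.

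**Corollary 1.** *For all $k$ and $\varepsilon>0$, there is a bounded affine system $\Sigma$ with $2k+1$ unknowns and $r(\Sigma)\ge2^k$ in which one affine expression has coefficient sum at most $1+\varepsilon$, and all others have coefficient sum at most $1$.*

*Proof.* Choose a rational $0<\eta<1$ with $2/(2-\eta)\le1+\varepsilon$. In $\Sigma_k$, let $v_0=(1-\eta)z$, replace the cap $N$ with $N/\eta$, and divide $u_k+v_k+1$ by $2-\eta$.

The equations for $u_i,v_i$ commute with adding a common value to both. By Lemma 1, a policy $p$ therefore gives $u_k+v_k=(2-\eta)z-\operatorname{dist}(\eta z,I_p)$. Equation (3) becomes
$$z=\frac N\eta\wedge\Bigl(z+\frac{1-\operatorname{dist}(\eta z,I_p)}{2-\eta}\Bigr).$$
The proof of Theorem 1 now applies with $\eta z$ in place of $z$. ∎

## 4 Witnesses

By Theorem 1, the witnesses of [17, Section 6] remain exponentially long even if their producer may choose the improvements. We now identify what governs their length in an arbitrary bounded affine system.

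For each choice, the set
$$H_{x,j}=\{\sigma\in\mathbb R^X\mid\sigma(x)<e_{x,j}(\sigma)\}$$
is open and convex. So is the *cell* $C(\pi)=\bigcap_xH_{x,\pi(x)}$ of a total policy $\pi$. The union of all cells,
$$P=\bigcap_x\bigcup_jH_{x,j},$$
is the set of *strict pre-solutions*. If $\pi$ is acyclic, induction along its order shows that $C(\pi)$ is non-empty and lies strictly below every post-solution of $\Sigma^\pi$. In particular, it lies strictly below $\rho^*$.

A *polygonal witness* is a continuous, piecewise affine path $\gamma:[0,1]\to\mathbb R^X$ such that:

1. $\gamma(0)$ lies in the cell of an acyclic policy;
2. $\gamma(\tau)\in P$ for all $\tau<1$;
3. $\gamma(1)$ solves $\Sigma$.

Let $\ell(\Sigma)$ be the least number of segments of such a path.

For instance, $x=-\infty\vee0\vee(N\wedge(x+1))$ has the segment from $-1$ to $N$ as a witness. Strictness is essential. If $x+1$ is replaced with $x$, the same segment still consists of pre-solutions, but the least solution is $0$.

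Verification is local. On a segment, each $H_{x,j}$ cuts out an interval. For each segment and each unknown, the verifier checks that these intervals cover the segment, except for the final point $\gamma(1)$. Soundness rests on the following observation.

**Lemma 2.** *Let $\lambda$ be a post-solution. A continuous path in $P$ that starts at a point $\le\lambda$ stays strictly below $\lambda$. Consequently, every polygonal witness ends in $\rho^*$.*

*Proof.* Let $F$ be the map given by the right-hand sides. If $\sigma\in P$ and $\sigma\le\lambda$, then $\sigma<F(\sigma)\le F(\lambda)\le\lambda$. The set of times at which the path is $\le\lambda$ is therefore open as well as closed, and it is non-empty. For a witness, taking $\lambda=\rho^*$ shows that the solution $\gamma(1)$ is at most $\rho^*$. ∎

**Lemma 3.** *Let $\pi$ be total, let $\sigma\in C(\pi)$, and let $\rho$ be a finite solution of $\Sigma^\pi$.*

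1. *The half-open segment $[\sigma,\rho)$ lies in $C(\pi)$.*
2. *If $\pi'$ arises from $\pi$ by switches that are improving at $\rho$, then all points of this segment sufficiently near $\rho$ lie in $C(\pi')$.*
3. *Every post-solution $\lambda\ge\sigma$ of $\Sigma^\pi$ satisfies $\lambda\ge\rho$.*

*Proof.* For each $x$, the difference $e_{x,\pi(x)}-x$ is concave, positive at $\sigma$ and zero at $\rho$. This gives the first claim. The second follows because, for each switched $x$, the open set $H_{x,\pi'(x)}$ contains $\rho$. The third is Lemma 2, applied to $\Sigma^\pi$ and this segment. ∎

We also need a way to extend runs. To *steer towards* a total policy $\pi$, repeatedly switch some unknown $x$ to $\pi(x)$, as long as such a switch is improving. Each unknown is switched at most once. After at most $n$ steps, the current valuation is a post-solution of $\Sigma^\pi$.

**Theorem 2.** *For every bounded affine system,*
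$$\ell(\Sigma)\le r(\Sigma)\le n+m\cdot\ell(\Sigma).$$

*Proof.* *From runs to paths.* Consider a complete run of length $T$. Its last valuation is at least $\rho^*$, so every unknown is eventually activated. Complete $\pi_t$ to a total policy $\hat\pi_t$ by giving each inactive unknown the first choice it will receive. That choice mentions only unknowns activated earlier. Hence $\hat\pi_1$ is acyclic.

Extend the finite part of $\rho_t$ to a valuation $\hat\rho_t$ by evaluating the added equations in the order of activation. The choices of active unknowns mention only active unknowns. So $\hat\rho_t$ is finite and is the greatest solution of $\Sigma^{\hat\pi_t}$. Moreover, $\hat\pi_{t+1}$ differs from $\hat\pi_t$ only by switches of active unknowns, and these are improving at $\hat\rho_t$.

Start at any $\sigma_1\in C(\hat\pi_1)$. By Lemma 3, we can successively choose
$$\sigma_{t+1}\in[\sigma_t,\hat\rho_t)\cap C(\hat\pi_{t+1}).$$
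The path through $\sigma_1,\dots,\sigma_T,\rho_T$ is a polygonal witness with $T$ segments. By Lemma 2, $\rho_T=\rho^*$, so all valuations of all runs are at most $\rho^*$. Since $\sigma_t$ is a pre-solution of $\Sigma^{\hat\pi_t}$, we also have
$$\sigma_t\le\sigma_{t+1}\le\hat\rho_t.\tag{4}$$

*From paths to runs.* Let $\gamma$ be a polygonal witness. First steer towards its acyclic policy. After at most $n$ steps, the current valuation $\rho$ satisfies $\gamma(0)<\rho\le\rho^*$.

As long as $\rho\ne\rho^*$, there is a first time $\tau<1$ at which $\gamma(\tau)(x)=\rho(x)$ for some $x$. At this time, $\gamma(\tau)\le\rho$. For every $j$ with $\gamma(\tau)\in H_{x,j}$, we get
$$e_{x,j}(\rho)\ge e_{x,j}(\gamma(\tau))>\gamma(\tau)(x)=\rho(x).$$
Such a $j$ exists because $\gamma(\tau)\in P$. The current choice of $x$ is not among them, since it evaluates to $\rho(x)$. We switch $x$ to such a $j$ and repeat.

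As $\rho$ grows, the times $\tau$ do not decrease. Suppose that $x$ is switched to the same $j$ at times $\tau_1\le\tau_3$ within one segment. In between, it was switched away from $j$ at a time $\tau_2\in[\tau_1,\tau_3]$. Then $H_{x,j}$ contains $\gamma(\tau_1)$ and $\gamma(\tau_3)$ but not $\gamma(\tau_2)$, contradicting convexity. Each segment thus accounts for at most $m$ steps. ∎

If (4) is not needed, $\sigma_{t+1}$ may be any point of the open polyhedron $C(\hat\pi_t)\cap C(\hat\pi_{t+1})$. The vertices can then be chosen rational and of polynomial bit size.

Theorems 1 and 2 imply that polygonal witnesses for $\Sigma_k$ are long. A direct argument gives a sharper bound and shows why: every path must oscillate.

**Theorem 3.** *For $k\ge2$, $\ell(\Sigma_k)\ge2^{k-1}$.*

*Proof.* For $z\in[0,N]$, let $U(z),V(z)$ be the values of $u_{k-1},v_{k-1}$ computed with the full maxima. By (2), these are the values under any policy $p$ with $z\in I_p$.

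Origins of words of length $k-1$ are multiples of $4$. Lemma 1 therefore gives $U+V=z$ and
$$U-V=\begin{cases}0&\text{if }z\equiv0\pmod4,\\2&\text{if }z\equiv2\pmod4.\end{cases}$$

Consider a point of $P$ with $z\ge0$. By monotonicity, $u_{k-1}\le U(z)$ and $v_{k-1}\le V(z)$. The strict inequality for $z$ must come from the loop choice, so by (1),
$$z-1<u_k+v_k<u_{k-1}+v_{k-1}.$$
The two deficits $U-u_{k-1}$ and $V-v_{k-1}$ are thus non-negative and sum to less than $1$. Hence $\varphi=u_{k-1}-v_{k-1}-1$ is negative if $z\equiv0\pmod 4$ and positive if $z\equiv2\pmod4$. It is also negative at $\rho^*$.

An acyclic policy selects the constant $0$ for $z$, so every witness starts with $z<0$. At the first times when $z$ reaches $0,2,4,\dots,N$, the sign of $\varphi$ alternates. This requires $N/2$ segments on which $\varphi$ alternately increases and decreases. ∎

The verifier of [17] checks that each $\rho_t$ solves its *max*-iterate, but not that it is the greatest solution. This freedom does not lead to short witnesses either. Apart from (4), the construction of a path from a run only uses that $\rho_t$ is a solution which is finite on the active unknowns. Theorem 3 thus applies to these sequences as well.

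## 5 Systems with short witnesses

The system $\Sigma_k$ combines a coefficient sum above $1$ with many minima of non-constant arguments. Both features are necessary. For the first, we adapt the folklore argument that games admit short improving sequences.

**Lemma 4.** *If every affine expression of a bounded affine system has coefficient sum at most $1$, then $r(\Sigma)\le2n$.*

*Proof.* Let $\pi^*$ be the last policy of some complete run. The proof of Theorem 2 provides a point $\sigma\in C(\pi^*)$. By the assumption, subtracting any $c\ge0$ from all coordinates of $\sigma$ leaves it in $C(\pi^*)$.

Steer towards an acyclic policy, and then towards $\pi^*$. The result is a finite post-solution of $\Sigma^{\pi^*}$, which lies above $\sigma-c$ for large $c$. By Lemma 3(3), it is at least $\rho^*$, and hence equal to $\rho^*$. ∎

For the second feature, we say that a choice with $s\ge1$ non-constant arguments contains $s-1$ *proper minima*. Guards that compare a variable with a constant do not produce proper minima in interval analysis. We first treat systems without any.

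**Lemma 5.** *Let $\Sigma$ be a bounded affine system without proper minima, and let $\pi$ be an acyclic policy. There is a complete run of length at most $(2m+2)n$ in which every unknown $x$ first receives the choice $\pi(x)$.*

*Proof.* Activate the unknowns one by one according to $\pi$. Extend these $n$ steps to a complete *reference run* $(\pi_t,\rho_t)_{t\le T}$.

Write each choice as $c\wedge a$, with $c$ constant and $a$ affine. The set of choices with $a(\rho_t)\ge c$ grows with $t$. So the indices $n,\dots,T$ split into at most $m+1$ blocks on which this set is constant.

The new run begins with the same $n$ steps. It then steers towards the last policy of the first block, and towards the first and the last policy of each later block. This takes at most $(2m+1)n$ further steps. We claim that after steering towards $\pi_t$, the current valuation $\rho$ is at least $\rho_t$. For $t=T$, this proves the lemma.

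Suppose first that $t$ begins a block. By induction, $\rho\ge\rho_{t-1}$. By (4), $C(\pi_t)$ contains a point below $\rho_{t-1}$. Lemma 3(3) gives $\rho\ge\rho_t$.

Now suppose that $t$ ends a block beginning at $s$. By induction, $\rho\ge\rho_s$. Then $\lambda=\rho\wedge\rho_t$ is a post-solution of $\Sigma^{\pi_t}$ in the box $[\rho_s,\rho_t]$.

On this box, each choice equals a fixed one of its two arguments. So the right-hand sides of $\Sigma^{\pi_t}$ agree there with an affine map $\sigma\mapsto A\sigma+b$, where $A\ge0$, and they are bounded above by this map everywhere. Take $\sigma\in C(\pi_t)$, and put $\omega=\rho_t-\sigma>0$ and $\delta=\rho_t-\lambda\ge0$. Since $\rho_t=A\rho_t+b$, we have
$$A\omega<\omega,\qquad A\delta\ge\delta.$$
Let $\kappa=\max_x\delta(x)/\omega(x)$. If $\kappa>0$, then $\delta\le A\delta\le\kappa A\omega<\kappa\omega$, contradicting the definition of $\kappa$. Hence $\delta=0$, which means $\rho\ge\rho_t$. ∎

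To handle proper minima, we work with paths instead of runs. The advantage is that witnesses for the two arguments of a minimum can be merged.

**Theorem 4.** *A bounded affine system with $q$ proper minima satisfies*
$$\ell(\Sigma)\le4\cdot8^q(m+q)^3,\qquad r(\Sigma)\le5\cdot8^q(m+q)^4.$$

*Proof.* While an original choice has two non-constant arguments $a,b$, replace them with a fresh unknown $y$. Its equation is
$$y=-\infty\vee(c\wedge a\wedge b),\tag{5}$$
where $c$ is the constant of that choice. The resulting system $\Sigma'$ has $n+q$ unknowns and $m+q$ choices, and it still has an acyclic policy $\pi$. Dropping the fresh coordinates turns a witness for $\Sigma'$ into one for $\Sigma$.

Fix $\sigma_0\in C(\pi)$, and let $E=(2(m+q)+2)(n+q)$. Consider the systems obtained from $\Sigma'$ by deleting one of $a,b$ in all but $i$ of the equations (5). In each of them, $\pi$ is acyclic and its cell contains $\sigma_0$. We show by induction on $i$ that each has a non-decreasing witness starting at $\sigma_0$ in which *every coordinate* has at most $8^iE$ affine pieces.

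For $i=0$, take the run of Lemma 5 and convert it into a path starting at $\sigma_0$. By (4), this path is non-decreasing.

For $i>0$, pick a remaining equation (5). Let $\gamma_a$ and $\gamma_b$ be the witnesses for the systems that keep only $a$ or only $b$ there. Put $E'=8^{i-1}E$, and let $f,g$ be the $y$-coordinates of $\gamma_a,\gamma_b$. Then $f(0)=g(0)$, and we may assume $f(1)\le g(1)$. By Lemma 2, $f(s)<f(1)$ for $s<1$.

We traverse both paths simultaneously, with parameters $s$ and $t$ satisfying $f(s)=g(t)$:

- If one of $f,g$ is constant on its next piece, advance only that parameter, to the end of the piece.
- Otherwise, advance both at matching constant speeds until one reaches the end of its piece.

Stop when $s=1$. Before that, $g(t)=f(s)<g(1)$, so $t<1$. The traversal has at most $2E'$ stages. Define
$$\gamma=\gamma_a(s)\vee\gamma_b(t).$$

Before its end, $\gamma$ consists of strict pre-solutions of the current system. Indeed, an unknown $x\ne y$ has the same equation in all three systems. Its value comes from one of the two paths, and monotonicity preserves its strict inequality. The value of $y$ is the same on both paths. It is smaller than $c$, than $a(\gamma_a(s))$ and than $b(\gamma_b(t))$, and hence smaller than $(c\wedge a\wedge b)(\gamma)$.

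By Lemma 2, the end point of $\gamma$ is at most the least solution of the current system. It is also at least $\gamma_a(1)$, the least solution of a system with larger right-hand sides. So it equals the least solution, and $\gamma$ is a non-decreasing witness starting at $\sigma_0$.

For a fixed coordinate, the stages together with that coordinate's breakpoints in $\gamma_a$ and $\gamma_b$ give at most $4E'$ intervals. On each, the maximum of two affine functions has at most two pieces. This makes at most $8E'$ pieces and completes the induction.

For $i=q$, we obtain a witness with at most $(n+q)8^qE\le4\cdot8^q(m+q)^3$ segments. The bound on $r(\Sigma)$ follows from Theorem 2. ∎

The system $\Sigma_k$ has $q=k-1$ and $m=O(k)$. By Theorems 1 and 3, the base $8$ cannot be replaced with any number below $2$.

## 6 Extension: Octagon constraints

We now consider the programs of [17, Section 9.1]. Their guards are octagons, and their assignments have the forms `x = ?`, `x = c`, `x = ±x + c` and `x = ±y + c`.

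There is one unknown for each program point and octagon linear form. Each incoming edge contributes one choice: the supremum of the form over the states reached from the octagon at the source of the edge. The octagon transformers compute this value, since they are exact for these statements [3, 16]. At the start point, all bounds are $\infty$.

We label edges with sequences of statements. Splitting such an edge only adds unknowns with a single choice, which can be substituted away in the arguments below.

Theorem 7 of [17] makes three claims about these systems, over both $\mathbb Z$ and $\mathbb Q$:

1. Each encountered *max*-iterate is *concave*, meaning that it has only one solution above the improved valuation.
2. Descending value iteration for it terminates.
3. **Max+Val** returns the least solution.

The proof sketch assumes that the halving performed by normalization is never needed repeatedly. However, an assignment can turn a halved bound into a two-variable bound, and a join can then forget everything else. This happens in the following programs, where $N\ge1$.

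```
// over the integers              // over the rationals
assume(x+y <= 0);                 assume(x+y <= 0);
while (*) {                       while (*) {
  assume(x <= y && x <= N);         assume(x <= y && x <= 2);
  y = x+1;                          y = 1;
}                                 }
```

**Theorem 5.** *For the left program, the least solution bounds `x+y` at the loop head by $1$, whereas **Max+Val** encounters a non-concave max-iterate and returns $2N+1$. For the right program, **Max+Val** with exact arithmetic does not terminate.*

*Proof.* The loop head is first reached along the entry edge. This sets the bounds of all forms other than `x+y` to $\infty$, where they remain. Let $a$ be the bound of `x+y`. Its equations for the two programs are
$$a=-\infty\vee0\vee\bigl(2(\lfloor a/2\rfloor\wedge N)+1\bigr)\qquad\text{and}\qquad a=-\infty\vee0\vee\bigl((a/2\wedge2)+1\bigr).$$
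In both, the last choice evaluates to $1$ at $a=0$ and is therefore selected.

For the left program, the least solution has $a=1$. The *max*-iterate is solved by each of $1,3,\dots,2N+1$. Its greatest solution, $a=2N+1$, also solves the full system and is returned.

For the right program, descending value iteration produces $\infty,3,\frac52,\frac94,\dots$ and never reaches the greatest solution $2$. ∎

One might repair **Max+Val** by using a different solver for the *max*-iterates. No such repair avoids exponentially many improvements.

**Theorem 6.** *For every $k$, there is a program of the above kind with three variables and $O(k)$ statements such that every complete run, over $\mathbb Z$ or $\mathbb Q$, has length at least $2^k/3$. This remains true if each $\rho_{t+1}$ may be any solution of $\Sigma^{\pi_{t+1}}$ with $\rho_{t+1}\ge\rho_t$.*

*Proof.* Let $O(u,v)$ be the octagon given by $\mathtt x-\mathtt w\le u$ and $\mathtt y-\mathtt w\le v$. It is closed under decreasing `x`, decreasing `y`, and translating all three variables together. Hence every other octagon linear form is unbounded on it.

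Besides the start point, the program has points $0,\dots,k$. The entry edge leads to point $0$ and is guarded by $O(0,0)$. Three edges lead from point $i-1$ to point $i$, with $h=h_i$:

| statements | image of $O(u,v)$ |
|---|---|
| `assume(x-y == h); y = ?; assume(y-w <= -2)` | $O(u\wedge(v+h),\,-2)$ |
| `x = ?; assume(x-w <= -2)` | $O(-2,\,v)$ |
| `y = x-h; x = ?; assume(x-w <= -2)` | $O(-2,\,u-h)$ |

With $N=2^k$, the back edge from point $k$ to point $0$ is

`assume(w == 0); w = -y; x = x+1; assume(x-w <= N); y = w`.

From $O(u,v)$, it contributes $N\wedge(u+v+1)$ for `x-w` and $0$ for `y-w`.

Let $u_i,v_i$ be the unknowns for these two forms at point $i$, and let $z=u_0$. In a solution of the full system, all other unknowns are $\infty$, $v_0=0$ and $z\ge0$. By (1), $z\ge N\wedge(z+1)$, so $z\ge N$.

While $z=-\infty$, all points $0,\dots,k$ are unreachable. So a run first sets $z$ to $0$ along the entry edge, and afterwards $0\le z\le N$. It suffices to show that each later step increases $z$ by at most $3$.

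If $z$ increases, the new policy $\pi_{t+1}$ selects the back edge for it. Both $\rho_t$ and $\rho_{t+1}$ are pre-solutions of $\Sigma^{\pi_{t+1}}$. In each of them, $v_0\le0$, all $u_i,v_i$ are at most $z$, and $z\le u_k+v_k+1$.

Suppose that $\pi_{t+1}$ selects $-2$ or $-\infty$ for some $u_i$ or $v_i$ with $i\ge1$, and take the last such level. There, $u_i+v_i\le z-2$. By (1), the sum does not increase at later levels. This contradicts $z\le u_k+v_k+1$.

So the choices at levels $1,\dots,k$ form a word $p\in\{0,1\}^k$. By Lemma 1 and monotonicity, $z\le z+1-\operatorname{dist}(z,I_p)$. Both $\rho_t(z)$ and $\rho_{t+1}(z)$ thus lie within distance $1$ of the same unit interval, and they differ by at most $3$. ∎

## 7 Related Work

Policy iteration was brought to static analysis by Costan et al. [5]. The *max*-variant and its correctness proof by concavity are due to Gawlitza and Seidl [10, 12]. Lemma 3 and the first half of Theorem 2 are a geometric rendering of that argument. They also encode parity games into interval analysis [11].

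Friedmann [8] and Fearnley [7] prove exponential lower bounds for particular improvement rules. Zhong and Ye [18] have recently done so for Howard's rule on deterministic Markov decision processes. These instances all admit short improving sequences. For Markov decision processes with $k$ states and two actions each, Howard's rule visits only $O(2^k/k)$ policies [15]. In Theorem 1, every rule visits all of them.

The closest lower bound in program analysis is that of Gawlitza and Monniaux [9]. Their loop body has exponentially many paths, each feasible for a single value of a counter. Every path is a separate choice, so the underlying equation system is itself exponentially large. We keep the idea that each policy should serve only one counter value, and realize it with $O(k)$ choices.

The alternation of minimum and maximum in $\Sigma_k$ is essentially the staircase recurrence that Allamigeon, Benchimol, Gaubert and Joswig [1] use for the tropical central path. We add the feedback through $u_k+v_k+1$, which forces policy iteration to follow the staircase. The resulting Gray code order is familiar from the Klee–Minty cube [14], where, however, short monotone paths exist.

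Theorem 2 is analogous to the *straight line complexity* of interior point methods [2]. That measure concerns paths near the central path, and it is exponential already for Markov decision processes [19]. Ours is linear for such systems, by Lemma 4.

Paths along which a monotonic map makes strict progress also serve as certificates in small-gain theory [6]. Tests for least fixpoints of non-expansive maps are developed in [4]. The induction of Theorem 4, which splits one minimum at a time, resembles arguments for positional determinacy [13].

## 8 Conclusion

For bounded affine systems, the trivial bound on *max*-policy iteration is attained for $k$ binary maxima, whichever improvement rule is used. Faster solvers for the *max*-iterates therefore cannot make the method polynomial, and traces cannot always provide short witnesses.

The length of the shortest trace is determined, up to a linear factor, by the shape of the set of strict pre-solutions. It is polynomial when all coefficient sums are at most $1$, or when there are only logarithmically many proper minima. The best base in Theorem 4 remains open between $2$ and $8$.

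Our lower bounds concern runs and polygonal witnesses, not arbitrary proofs of optimality. For $\Sigma_k$ itself, identity (1) gives a short proof. As future work, it would be interesting to design witness formats that can use such identities between minima and maxima while keeping the verifier simple.

## References

1. Allamigeon, X., Benchimol, P., Gaubert, S., Joswig, M.: Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom. 2(1) (2018)
2. Allamigeon, X., Dadush, D., Loho, G., Natura, B., Végh, L.A.: Interior point methods are not worse than simplex. In: FOCS (2022)
3. Bagnara, R., Hill, P.M., Zaffanella, E.: An improved tight closure algorithm for integer octagonal constraints. In: VMCAI (2008)
4. Baldan, P., Eggert, R., König, B., Padoan, T.: Fixpoint theory – upside down. In: FoSSaCS (2021)
5. Costan, A., Gaubert, S., Goubault, E., Martel, M., Putot, S.: A policy iteration algorithm for computing fixed points in static analysis of programs. In: CAV (2005)
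6. Dashkovskiy, S., Rüffer, B., Wirth, F.: Small gain theorems for large scale systems and construction of ISS Lyapunov functions. SIAM J. Control Optim. 48(6) (2010)
7. Fearnley, J.: Exponential lower bounds for policy iteration. In: ICALP (2010)
8. Friedmann, O.: An exponential lower bound for the latest deterministic strategy iteration algorithms. Log. Methods Comput. Sci. 7(3) (2011)
9. Gawlitza, T.M., Monniaux, D.: Invariant generation through strategy iteration in succinctly represented control flow graphs. Log. Methods Comput. Sci. 8(3) (2012)
10. Gawlitza, T., Seidl, H.: Precise fixpoint computation through strategy iteration. In: ESOP (2007)
11. Gawlitza, T., Seidl, H.: Precise interval analysis vs. parity games. In: FM (2008)
12. Gawlitza, T.M., Seidl, H.: Solving systems of rational equations through strategy iteration. ACM Trans. Program. Lang. Syst. 33(3) (2011)
13. Gimbert, H., Zielonka, W.: Games where you can play optimally without any memory. In: CONCUR (2005)
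14. Klee, V., Minty, G.J.: How good is the simplex algorithm? In: Inequalities III (1972)
15. Mansour, Y., Singh, S.: On the complexity of policy iteration. In: UAI (1999)
16. Miné, A.: The octagon abstract domain. Higher-Order Symb. Comput. 19(1) (2006)
17. Monniaux, D., Seidl, H.: Max-policy iteration, revisited. arXiv:2606.10717 (2026)
18. Zhong, H., Ye, Y.: Policy iteration is not polynomial for deterministic Markov decision processes: the price of algorithmic anarchy. arXiv:2609.40147 (2026)
19. Markov decision processes have exponential straight line complexity. arXiv:2612.34243 (2026)
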